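# NO FIXED POWER OF log T BOUNDS CONVERGENCE TO THE LONG-RUN VALUE AGAINST HEDGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how fast a strategist can approach the optimal long-run payoff $V$ against full-history Hedge with learning rate $t^{-\alpha}$, where $0<\alpha<1$. Recent work attains $V$ with one computable strategy but gives no rate. We show that no bound $O((\log T)^{-c})$ with a fixed $c>0$ holds in all finite games, even with game-dependent constants and unlimited computation. For every $k\ge1$, we construct a game with $O(k)$ actions in which every strategy trails $V$ by $\Omega((\log T)^{-1/(k+1)})$ at infinitely many horizons. One deterministic action sequence matches this rate at all horizons, and a summation test identifies every attainable nonincreasing rate. In the same game, a single known horizon $T$ permits an error polynomially small in $T$, while staying within $\varepsilon$ of $V$ forever requires an initial period of $\exp(\Theta(\varepsilon^{-k}))$ rounds. The games are degenerate, and each one works for every $\alpha$ and every positive prior.

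## 1 INTRODUCTION

A strategist facing Hedge steers the learner through its own action counts. Steering appears cheap. At round $t$, slightly more than $t^\alpha$ plays of an action can break a tie between the learner's scores, and the influence of those plays later fades. This suggests that optimal long-run payoffs should be approachable at a polynomial rate.

Anonymous (2026) proves that one computable strategy attains the optimal lower limit $V$ of expected average payoff. That construction uses finite plans whose cumulative payoff may fall behind a target rate by at most a budget $C$. Every target below $V$ has a finite budget, but the proof does not bound it. Neither the required budget nor the speed of convergence to $V$ is determined.

We show that both can be far worse than polynomial. The reason is that counts never decrease. If a tie must be broken repeatedly in alternating directions, the counts used for steering may have to grow geometrically. We make their required growth match the growth of time under perfect play, so that any additional growth must be paid for with unrewarded rounds. The logarithms of the counts then act as counters, and we arrange $k$ levels of counters so that balancing each level disturbs the level below.

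**Contributions.** We prove three results for an explicit family of games $G_k$. First, every strategy has error $\Omega((\log T)^{-1/(k+1)})$ infinitely often. Second, we characterize, up to constant factors, all nonincreasing error bounds attainable in $G_k$, which shows that this exponent is exact. Third, the budget needed for accuracy $\varepsilon$ is $\exp(\Theta(\varepsilon^{-k}))$, and finite plans reveal this cost only at horizons superpolynomial in the budget.

## 2 PROBLEM FORMULATION AND RELATED WORK

### 2.1 Repeated-Game Model

**Game and information.** The strategist has $m$ actions and payoff matrix $A\in[0,1]^{m\times n}$. The learner has $n$ actions and payoff matrix $B\in\mathbb R^{m\times n}$. They choose $a_t$ and $b_t$ simultaneously. The strategist knows the whole model and may use any history-dependent randomized strategy $\pi$.

**Hedge update.** Let $N_a(t)$ count the plays of $a$ through round $t$. The *score* of $b$ at round $t$ is $(B^\top N(t-1))_b$, and a *leader* is an action of maximum score. For a prior $q$ with $q_{\min}=\min_bq_b>0$, the learner samples from

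$$p_t(b)\propto q_b\exp\big(t^{-\alpha}(B^\top N(t-1))_b\big),\qquad 0<\alpha<1 .$$

We use two immediate consequences.

- **(H1)** Each leader has probability at least $q_{\min}$.
- **(H2)** The actions whose scores trail a leader by at least $\mu$ have total probability at most $q_{\min}^{-1}\exp(-\mu t^{-\alpha})$.

### 2.2 Long-Run Objective

Define

$$F_T(\pi)=\frac1T\,\mathbb E_\pi\sum_{t\le T}A_{a_tb_t},\qquad V=\sup_\pi\liminf_{T\to\infty}F_T(\pi).$$

The finite problem with horizon $H$ and integer budget $C\ge 0$ has value

$$\Lambda_H(C)=\max_\pi\min\Big\{1,\ \min_{T\le H}\big(F_T(\pi)+C/T\big)\Big\}.$$

Anonymous (2026, Proposition 1) shows that $V=\sup_C\inf_H\Lambda_H(C)$. We study the speed of both limits in this formula, as well as that of $F_T$. Our proofs do not rely on the formula.

Logarithms without a base are natural. Unless stated otherwise, the positive constants $\gamma,K$ and all implied constants depend only on $k,\alpha,q$ and may change between statements.

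### 2.3 Related Work

**Strategizing against learning rules.** Deng et al. (2019) express play against mean-based learners as a control problem. Guruganesh et al. (2024) show, for contracts, that uncertainty about the horizon reduces the attainable payoff. In our games the limiting payoff is one with or without a known horizon, and only the speed changes. The closest work is Anonymous (2026), whose model and finite problems we use.

**Optimization against Hedge.** Assos et al. (2025), Overman (2026), and Su & Vlatakis-Gkaragkounis (2026) prove computational hardness of finite-horizon optimization when the game is part of the input. Our bounds concern a fixed game and need no complexity assumption. Like Assos et al., we enforce counting constraints through learner actions that pay nothing and take the lead after a violation.

**Slow dynamics and counters.** Our clock follows the geometrically growing cycles of Shapley (1964). Abernethy et al. (2026) construct games in which fictitious play converges at rate $t^{-1/k}$. There both players follow the dynamics, whereas our bound must cover every strategy of one player. Counters with one-sided errors appear in the lossy machines of Mayr (2003), and polynomial hierarchies of running times for counter systems appear in Brázdil et al. (2018).

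**Focus of this work.** To our knowledge, no earlier result rules out polynomial convergence to $V$ in a fixed known game. We rule out every fixed power of $\log T$ as a bound for all games, with matching upper bounds in our examples.

## 3 PROPOSED CONSTRUCTION

We build $G_k$ in three steps. First, a clock forces the strategist to cycle through a list of tests. Second, the tests constrain a family of registers. Third, we encode both parts in payoff matrices. Fix $k\ge1$ and put

$$\ell=7k+4,\qquad \lambda=2^\ell,\qquad \theta=\frac{k}{k+1}.$$

### 3.1 Step 1: Build a Clock

The strategist has *clock actions* $1,\dots,\ell$, indexed cyclically, with counts $X_1,\dots,X_\ell$. Define

$$Z_a=2X_{a-1}-X_a .$$

Action $a$ will earn nearly full reward only when $Z_a>0$. Each count therefore has to wait for its predecessor. In ideal play, one pass through the clock multiplies elapsed time by $\lambda$.

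### 3.2 Step 2: Couple k Levels of Registers

There are $2k+2$ *registers*: $w$, $z$, and a pair $u_i,v_i$ for each level $1\le i\le k$. Set $u_0=v_0=z$. Each register $r$ supplies two further strategist actions, with counts $P_r$ and $Q_r$. Define the linear forms

$$
\mathrm{step}_r=\begin{cases}P_r-\lambda Q_r,&r\in\{w,z\},\\ P_r-\lambda^2Q_r,&\text{otherwise},\end{cases}
\qquad \mathrm{copy}_r=Q_r-P_r,
$$

$$\mathrm{ahead}_r=Q_r-\lambda^4Q_w,\qquad \mathrm{behind}_r=Q_w-\lambda^4Q_r .$$

A *test* is a set of forms, and it holds when at least one of them is positive. The tests $\mathcal T_1,\dots,\mathcal T_\ell$ are, in order:

1. $\{\mathrm{step}_w\}$ and $\{\mathrm{step}_z\}$.
2. Five tests for each $1\le i\le k$. The first is $\{\mathrm{step}_{u_i},\mathrm{step}_{v_i}\}$. The others are $\{\mathrm{step}_{v_i},\mathrm{ahead}_r\}$ and $\{\mathrm{step}_{u_i},\mathrm{behind}_r\}$, for $r=u_{i-1}$ and for $r=v_{i-1}$. We keep the duplicates at $i=1$.
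3. The *copy tests* $\{\mathrm{copy}_r\}$, one for each register.

**What the tests require.** Call $\log_\lambda Q_r$ the position of $r$. A positive step form followed by the copy test advances that position. In each pass, $w$ and $z$ must advance by one, and one member of each pair must advance by two. To advance only $u_i$, both registers of level $i-1$ must be ahead of $w$. To advance only $v_i$, both must be behind $w$.

### 3.3 Step 3: Let Hedge Enforce the Tests

The learner's actions are the triples $(a,f,e)$ with $1\le a\le\ell$, $f\in\mathcal T_a\cup\{0\}$, and $e\in\{0,1\}$. Give $(a,f,e)$ the score

$$Z_{a+1}+eZ_a+f. \tag{1}$$

This is a linear form in the strategist's counts, and its coefficients are the corresponding column of $B$. The strategist's payoff is

$$A_{a',(a,f,e)}=\mathbf 1\{a'=a,\ f\text{ is not the zero form},\ e=1\}. \tag{2}$$

Register actions always earn zero. The resulting game $G_k$ has $m=11k+8$ and $n=38k+16$, and the entries of $B$ are integers with $O(k)$ bits. It does not depend on $\alpha$ or $q$.

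## 4 THEORETICAL GUARANTEES

All statements concern $G_k$, with any $0<\alpha<1$ and any positive prior. Appendix A contains the proofs.

### 4.1 Every Strategy Converges Slowly

**Theorem 1 (Lower bound).** *There is $\gamma>0$ such that every strategy $\pi$ satisfies*

$$\sum_{t\le T}\frac{1-F_t(\pi)}t\ \ge\ \gamma(\log T)^{k/(k+1)}\qquad(T\ge1). \tag{3}$$

*In particular, $\limsup_{T\to\infty}(\log T)^{1/(k+1)}\big(1-F_T(\pi)\big)\ge\theta\gamma$.*

**Why the exponent depends on the number of levels.** Consider $J\approx\log_\lambda T$ passes, and suppose the strategist's losses pay for $R$ units of extra register movement. The top pair must change its advancing member about once every $R$ passes. Each change moves the pair below across $w$, at a cost comparable to that pair's separation. The lower pair must therefore stay closer together, by a factor of about $J/R$. After $k$ levels the permitted cost is about $R(R/J)^k$, while a crossing always costs at least one. This gives $R\gtrsim J^{k/(k+1)}$.

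### 4.2 A Summation Test Determines the Attainable Rates

**Theorem 2 (Attainable rates).** *Let $\delta_T\in(0,1]$ be nonincreasing. Some strategy has $1-F_T=O(\delta_T)$, with a constant that may depend on $\delta$, if and only if*

$$\liminf_{T\to\infty}\ (\log T)^{-k/(k+1)}\sum_{t\le T}\frac{\delta_t}{t}>0. \tag{4}$$

*The strategy can then be a deterministic action sequence independent of $\alpha$ and $q$. In particular, $V=1$ and the rate $O((\log T)^{-1/(k+1)})$ is attainable.*

**Why small losses suffice.** The strategy overruns each clock phase by a small fraction. These overruns accumulate, and elapsed time pulls ahead of the register counts. The register counts remain of size $t^{1-o(1)}$, so Hedge still resolves every test.

### 4.3 Finite Plans Need Large Budgets and Long Horizons

**Theorem 3 (Finite values).** *There are $\gamma,K>0$ such that the following hold for all $C\ge K$.*

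*(a) If $\log H\le\gamma(\log C)^{1+1/k}$, then $V-\Lambda_H(C)\le C^{-\gamma}$.*

*(b) If $\log H\ge K(\log C)^{1+1/k}$, then*

$$\gamma(\log C)^{-1/k}\le V-\Lambda_H(C)\le K(\log C)^{-1/k}.$$

**What this means for certified planning.** The planner of Anonymous (2026) can stop at search depth $h$ only if $\Lambda_h(C)-\Lambda_H(C)$ is within its tolerance. For $H$ as in (b) and tolerance $o((\log C)^{-1/k})$, part (a) forces $h$ to be superpolynomial in $C$. That paper's schedule uses $C_j=j$ and $H_j=2^{j^2}$ at round $2^j$. By (b), the rate it certifies at that round is $\Omega((\log j)^{-1/k})$ below $V$.

Let $T_\pi(\varepsilon)$ be the least $T_0$ such that $F_T(\pi)\ge V-\varepsilon$ for all $T\ge T_0$, or infinity if there is none.

**Corollary 4 (Three time scales).**

1. *Known horizon: $\max_\pi F_T(\pi)\ge V-O(T^{-\gamma})$ for some $\gamma>0$.*
2. *Known accuracy: $\min_\pi T_\pi(\varepsilon)=\exp(\Theta(\varepsilon^{-k}))$ as $\varepsilon\to0$. The same estimate holds for the least $C$ with $\inf_H\Lambda_H(C)\ge V-\varepsilon$.*
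3. *One strategy for all accuracies: some $\pi$ has $T_\pi(\varepsilon)\le\exp(O(\varepsilon^{-k-1}))$. Every $\pi$ has $T_\pi(\varepsilon)\ge\exp(\Omega(\varepsilon^{-k-1}))$ along a sequence $\varepsilon\to0$.*

## 5 DISCUSSION AND CONCLUSION

The long-run optimality theorem of Anonymous (2026) cannot be strengthened to a polynomial rate, already in a $19\times54$ game. Any general bound $O((\log T)^{-c})$ must have $c\le1/(k+1)$ for games of the size of $G_k$.

The proofs use the learner only through (H1) and (H2), and the constants in those properties are immaterial. The results therefore also hold against Hedge with a constant positive learning rate and against fictitious play with uniform tie-breaking.

**Limitations.** The games use exact ties between scores, and we make no claim about generic games. The constants deteriorate with $k$. Our upper bounds apply only to $G_k$. We do not determine whether every game admits a polylogarithmic rate with an exponent depending on the game.

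## A PROOFS OF THE THEORETICAL RESULTS

Define the *loss* at round $t$ by $\xi_t=1-\sum_bA_{a_tb}\,p_t(b)$. It depends only on $a_1,\dots,a_t$. Since the players draw independently given the past, every strategy satisfies

$$T\big(1-F_T(\pi)\big)=\mathbb E_\pi\sum_{t\le T}\xi_t .$$

### A.1 Proof of Theorem 1: Lower Bound

Fix an arbitrary strategist action sequence. Call round $t$ *good* if $A_{a_tb}=1$ for every leader $b$, and *bad* otherwise. By (H1), a bad round has $\xi_t\ge q_{\min}$. Put

$$D(T)=\sum_{t\le T,\ t\text{ bad}}\frac1t .$$

All scores tie at round one, so that round is bad and $D(T)\ge1$.

In a good round, $a_t$ is a clock action $a$, and some $(a,f,1)$ with $f\in\mathcal T_a$ is a leader. The actions $(a,0,1)$ and $(a,f,0)$ pay zero, so they are not leaders. Comparing scores in (1) gives

$$Z_a>0\quad\text{and}\quad\mathcal T_a\text{ holds at the counts }N(t-1). \tag{5}$$

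#### A.1.1 Small loss forces many passes

Set $g(0)=0$. Let $g(t)=g(t-1)+1$ if round $t$ is good and $a_t\equiv g(t-1)+1\pmod\ell$. Otherwise let $g(t)=g(t-1)$.

**Lemma 5 (Clock bound).** *For all $t\ge1$,*

$$\log_\lambda t\le g(t)/\ell+2\lambda(\ell+2)D(t).$$

*Proof.* Let $g_a(t)$ be the largest integer at most $g(t)$ that is congruent to $a$ modulo $\ell$. Set $E(0)=1$. Keep $E$ unchanged in good rounds, and increase it by $\lambda2^{-g(t)}$ in a bad round $t$. Let $U(t)$ count the bad rounds through $t$. We show by induction that

$$X_a(t)\le2^{g_a(t)}E(t)\quad\text{for all }a,\qquad U(t)\le2^{g(t)}E(t).$$

The bounds hold at $t=0$, and their right sides never decrease. In a bad round each right side increases by at least one, since $g_a>g-\ell$.

After a good round with action $a$, we have $g(t)\not\equiv a-1$, so $g_a(t)=g_{a-1}(t)+1$. By (5) and integrality,

$$X_a(t)\le2X_{a-1}(t-1)\le2^{g_a(t)}E(t).$$

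No other left side changes, so the induction is complete.

Every round is bad or uses a clock action. Hence

$$t+1\le(\ell+2)2^{g(t)}E(t). \tag{6}$$

At a bad round $t$, applying (6) at time $t-1$ gives $E(t)/E(t-1)\le1+\lambda(\ell+2)/t$. Thus $\log E(t)\le\lambda(\ell+2)D(t)$. Take logarithms in (6), and use $D(t)\ge1$ and $\log\lambda\ge1$. ∎

#### A.1.2 Passes define a counter run

A *run* of length $J$ consists of nonnegative numbers $x_r(j)$, for each register $r$ and $1\le j\le J$, with increments $\Delta_r(j)=x_r(j+1)-x_r(j)\ge0$. For all $j<J$, all $1\le i\le k$, and both $r\in\{u_{i-1},v_{i-1}\}$, we require:

- **(R1)** $\Delta_w(j)\ge1$, $\Delta_z(j)\ge1$, and $\max\{\Delta_{u_i}(j),\Delta_{v_i}(j)\}\ge2$.
- **(R2)** If $\Delta_{v_i}(j)<2$, then $x_r(j+1)\ge x_w(j)+4$.
- **(R3)** If $\Delta_{u_i}(j)<2$, then $x_w(j+1)\ge x_r(j)+4$.

**Lemma 6 (Extracting a run).** *Let $J=\lfloor g(T)/\ell\rfloor$ and $Y=2\lambda(\ell+2)D(T)$. There is a run of length $J$ with $x_r(j)\le j+Y$ for all $r,j$.*

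*Proof.* Let $\tau_j$ be the first round with $g(\tau_j)=j\ell$, and set $x_r(j)=\log_\lambda Q_r(\tau_j)$. The copy tests of the first pass give $Q_r(\tau_1)\ge1$, so these numbers are nonnegative. They are nondecreasing in $j$. Lemma 5 gives $x_r(j)\le\log_\lambda\tau_j\le j+Y$.

By (5), the tests hold in their listed order at some times between $\tau_j$ and $\tau_{j+1}$. At all these times,

$$\lambda^{x_r(j)}\le Q_r\le\lambda^{x_r(j+1)}.$$

Suppose $\mathrm{step}_r$ is positive at a test containing it. The copy test for $r$ comes later, and $P_r$ cannot decrease. Hence $\Delta_r(j)\ge1$ if $r\in\{w,z\}$, and $\Delta_r(j)\ge2$ otherwise. The tests containing only step forms now give (R1).

If $\Delta_{v_i}(j)<2$, the test $\{\mathrm{step}_{v_i},\mathrm{ahead}_r\}$ must hold through $\mathrm{ahead}_r$. The displayed bounds then give (R2). The proof of (R3) is symmetric. ∎

#### A.1.3 A long run cannot stay close to the clock

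**Lemma 7 (Length of a run).** *Let $Y\ge0$ and $R=(2k+2)(Y+1)$. A run with $x_r(j)\le j+Y$ for all $r,j$ has length $J\le26kR^{1+1/k}$.*

*Proof.* Assume $J\ge2$. Define the *waste* at step $j<J$ by

$$\omega(j)=(\Delta_w(j)-1)+(\Delta_z(j)-1)+\sum_{i=1}^k\big(\Delta_{u_i}(j)+\Delta_{v_i}(j)-2\big).$$

Every summand is nonnegative by (R1). Telescoping gives

$$\sum_{j<J}\omega(j)\le(2k+2)(J+Y)-(2k+2)(J-1)=R. \tag{7}$$

For $0\le i\le k$, define the center and half-separation of level $i$ by

$$c_i=\frac{x_{u_i}+x_{v_i}}2-x_w,\qquad d_i=\frac{x_{u_i}-x_{v_i}}2 .$$

In particular $d_0=0$. Both $x_w(j)$ and $(x_{u_i}(j)+x_{v_i}(j))/2$ lie in $[j-1,j+Y]$, and each position is at most $j+Y$. Therefore

$$|c_i(j)|,\ |d_i(j)|\le Y+1\le R-1. \tag{8}$$

The definition of waste also gives

$$|c_i(j+1)-c_i(j)|\le\omega(j),\qquad|d_i(j+1)-d_i(j)|\le1+\omega(j)/2. \tag{9}$$

*Clean steps.* Call $j$ *clean* if $\omega(j)<1$. By (7), at most $R$ steps are not clean. At a clean step all increments are below three. For each $i\ge1$, one member of the pair advances by at least two and the other by less than one.

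Put $\sigma_i(j)=1$ if $u_i$ has the larger increment, and $\sigma_i(j)=-1$ otherwise. Since all increments are below three, (R2) and (R3) give $\sigma_i(j)(x_r(j)-x_w(j))\ge1$ for both registers $r$ of level $i-1$. Thus every clean step satisfies

$$\sigma_i(j)\,c_{i-1}(j)\ge1+|d_{i-1}(j)|,\qquad\sigma_i(j)\big(d_i(j+1)-d_i(j)\big)\ge\tfrac12. \tag{10}$$

*Assigning a level to each clean step.* Let $\rho=(2R)^{1/k}$ and $L_i=\rho^i/2$. For $1\le i\le k$, let $S_i$ be the set of clean steps with

$$1+|d_{i-1}(j)|>L_{i-1},\qquad1+|d_i(j)|\le L_i .$$

We have $1+|d_0|>L_0$, and (8) gives $1+|d_k|\le R=L_k$. Hence every clean step belongs to some $S_i$.

*Counting $S_i$.* List the clean steps in order, and divide the list into maximal blocks on which $\sigma_i$ is constant. Choose one step from each block, taking it from $S_i$ when possible. By (10), the values of $c_{i-1}$ at the chosen steps alternate in sign. The sum of their absolute values is therefore at most the first absolute value plus the total variation of $c_{i-1}$. By (7)–(9), this is at most $2R$. Each chosen step in $S_i$ contributes more than $L_{i-1}$, so at most $2R/L_{i-1}$ blocks meet $S_i$.

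Suppose a block contains $s\ge1$ steps of $S_i$, the first being $j'$ and the last $j''$. Let $\bar\omega$ be the total waste on $[j',j'')$. Each clean step in this interval moves $d_i$ by at least $1/2$ in the direction of the block. By (9), any other step moves it back by at most $3\omega(j)/2$. Comparing the endpoints gives

$$\frac{s-1}2-\frac32\bar\omega\le2(L_i-1),$$

so $s\le4L_i+3\bar\omega$. The intervals of different blocks are disjoint. Consequently,

$$|S_i|\le\frac{2R}{L_{i-1}}\cdot4L_i+3R=(8\rho+3)R .$$

It follows that $J\le1+R+k(8\rho+3)R\le13k\rho R\le26kR^{1+1/k}$. ∎

#### A.1.4 From paths to expected averages

*Proof of Theorem 1.* Take $J,Y,R$ as in Lemmas 6 and 7. Together with Lemma 5, they give

$$\log_\lambda T\le J+1+Y\le27kR^{1+1/k}.$$

Since $R=O(D(T))$, every action sequence satisfies

$$\sum_{t\le T}\frac{\xi_t}{t}\ge q_{\min}D(T)\ge\gamma(\log T)^\theta .$$

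Take expectations and sum by parts:

$$\gamma(\log T)^\theta\le\sum_{t\le T}\frac{\mathbb E\xi_t}t=(1-F_T)+\sum_{t<T}\frac{1-F_t}{t+1}.$$

Round one is bad, so $1-F_T\le1\le(1-F_1)/q_{\min}$. This proves (3) with a smaller $\gamma$.

Finally, suppose $1-F_t\le\gamma'(\log t)^{\theta-1}$ for all large $t$. The left side of (3) is then at most $(\gamma'/\theta)(\log T)^\theta$ plus a constant. Hence $\gamma'\ge\theta\gamma$. ∎

### A.2 Proof of Theorem 2: Attainable Rates

We first choose register positions and then turn them into an action sequence. The same construction, with different parameters, proves the upper bounds in Theorem 3.

#### A.2.1 A schedule with nested periods

**Lemma 8 (Register schedule).** *There are nondecreasing sequences of nonnegative integers $x_r(j)$, and signs $\sigma_i(j)$ for $1\le i\le k$, such that for all $j\ge0$:*

1. *$\Delta_w(j),\Delta_z(j)\ge1$. Also $\Delta_{u_i}(j)\ge2$ if $\sigma_i(j)=1$, and $\Delta_{v_i}(j)\ge2$ if $\sigma_i(j)=-1$.*
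2. *$\sigma_i(j)(x_r(j)-x_w(j))\ge5$ for $r\in\{u_{i-1},v_{i-1}\}$.*
3. *$|x_r(j)-j|=O((j+1)^\theta)$, with a constant depending only on $k$.*

*Proof.* Divide the indices into consecutive stages $s=1,2,\dots$, where stage $s$ has length $2s^k$. Within stage $s$, let $\sigma_i$ start at $1$ and change sign after every $s^i$ indices. For $j$ in stage $s$ and $1\le i\le k$, set

$$d_i(j)=\sum_{l<j}\sigma_i(l),\qquad c_{i-1}(j)=6s^{i-1}\sigma_i(j).$$

Set $d_0=c_k=0$. Each stage has an even number $2s^{k-i}$ of blocks of $\sigma_i$. Thus $d_i$ starts every stage at zero and stays in $[0,s^i]$. Define

$$W(j)=\sum_{i=0}^{k}\Big(|c_i(0)|+\sum_{l<j}|c_i(l+1)-c_i(l)|\Big),$$

and, for $0\le i\le k$,

$$x_w(j)=j+W(j),\qquad x_{u_i}=x_w+c_i+d_i,\qquad x_{v_i}=x_w+c_i-d_i .$$

The sequences $W$ and $W+c_i$ are nonnegative and nondecreasing. For $i\ge1$, the sequences $j\pm d_i(j)$ start at zero and have increments $1\pm\sigma_i(j)$. This proves nonnegativity, monotonicity, and property 1. Property 2 follows from $6s^{i-1}-s^{i-1}\ge5$.

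In stage $s$, including its first index, $c_{i-1}$ contributes to $W$ at most $2s^{k-i}$ times, each time by at most $12s^{i-1}$. Summing over levels and over stages up to $s$ gives $W(j)\le24ks^k$. Hence $|x_r(j)-j|=O(s^k)$. Since $j+1=\Omega(s^{k+1})$ in stage $s$, property 3 follows. ∎

#### A.2.2 Executing the schedule

The action sequence has two parameters: an integer $y\ge0$ and a nondecreasing function $\phi\ge0$ on the positive integers. Using the positions of Lemma 8, put

$$\widetilde M_g=2^{y+g+\phi(g)},\qquad M_g=\lceil\widetilde M_g\rceil,$$

$$\widehat Q_r(j)=(2j+1)2^y\lambda^{x_r(j)},\qquad\widehat P_r(j)=(2j+2)2^y\lambda^{x_r(j+1)}.$$

Play proceeds in phases $g=1,2,\dots$. Write $g=j\ell+a$ with $j\ge0$ and $1\le a\le\ell$. Phase $g$ has two parts.

1. Play register actions until every $P_r$ equals $\widehat P_r(j)$ and every $Q_r$ equals its target. That target is $\widehat Q_r(j+1)$ if $\mathcal T_a$ is a copy test, and $\widehat Q_r(j)$ otherwise.
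2. Play clock action $a$ until $X_a=M_g$.

Targets never decrease, so the sequence is well defined.

Let $\mu_g=2^y\min_r\lambda^{x_r(j)}$ and $\nu_g=\max_r\widehat Q_r(j+1)$. All register counts in phase $g$ are at most $\nu_g$. By property 3, there is $K_0\ge1$, depending only on $k$, such that

$$2^{y+g-K_0g^\theta}\le\mu_g\le\nu_g\le2^{y+g+K_0g^\theta}\qquad(g\ge1). \tag{11}$$

During the second part of phase $g$,

$$\text{some }f^*\in\mathcal T_a\text{ has value at least }\mu_g. \tag{12}$$

For a copy test, the form equals $2^y\lambda^{x_r(j+1)}$. For the other tests, property 1 gives $\mathrm{step}_r\ge2^y\lambda^{x_r(j+1)}$ when $r$ is $w$, $z$, or the register selected by $\sigma_i(j)$. Property 2 covers the remaining tests. For $r$ in level $i-1$, it gives $\mathrm{ahead}_r\ge\mu_g$ if $\sigma_i(j)=1$, and $\mathrm{behind}_r\ge\mu_g$ otherwise.

**Lemma 9 (Loss in one phase).** *Let $g>\ell$ and $0<\epsilon\le1$. Suppose*

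$$\phi(g)-\phi(g-\ell)\le\epsilon,\qquad K_0g^\theta+\log_2\frac1\epsilon\ \le\ \phi(g)\ \le\ \frac{1-\alpha}4(y+g). \tag{13}$$

*Then phase $g$ ends by round $mM_g$ and has total loss $O(\epsilon M_g)$. Every round $T$ of the phase satisfies $\sum_{l\le g}M_l\le16T$.*

*Proof.* By (11) and the lower bound on $\phi(g)$, we have $1\le\nu_g\le\epsilon M_g$. All counts are therefore at most $M_g$, and the phase ends by round $mM_g$.

The numbers $\widetilde M_l$ at least double at each index. Also $\widetilde M_g\le4\widetilde M_{g-1}\le4T$. Hence $\sum_{l\le g}M_l\le4\widetilde M_g\le16T$.

Put $\zeta=3\epsilon M_g$. The first part of the phase lasts at most $m\zeta$ rounds. The first condition in (13), with rounding, gives

$$|M_l-2M_{l-1}|\le\epsilon M_g+2\le\zeta\qquad(g-\ell<l\le g).$$

During the second part, $X_a$ increases from $M_{g-\ell}$ to $M_g$, while $X_{a-l}=M_{g-l}$ for $1\le l<\ell$. Therefore

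$$Z_a\ge M_g-X_a-\zeta,\qquad Z_{a+1}\ge2(X_a-M_{g-\ell})-\zeta,$$

and every other $Z_{a'}$ has absolute value at most $\zeta$. Outside $O(\zeta)$ rounds at the two ends, it follows that

$$\min\{Z_a,Z_{a+1}\}\ge(3+\lambda^4)\zeta. \tag{14}$$

Consider a round satisfying (14). By (12), the action $(a,f^*,1)$ has score at least $Z_a+Z_{a+1}+\mu_g$. The action $(a,0,1)$ trails it by at least $\mu_g$.

For an action not of the form $(a,\cdot,1)$, the score contains at most one of $Z_a,Z_{a+1}$, at most two other clock forms, and at most one test form. Every test form has absolute value at most $\lambda^4\zeta$. By (14), this score is at most $Z_a+Z_{a+1}$.

Thus every action that pays zero trails a leader by at least $\mu_g$. Moreover, (11) and (13) give

$$\mu_g\ge\widetilde M_g\,2^{-2\phi(g)}\ge\widetilde M_g^{(1+\alpha)/2}\ge\tfrac12M_g^{(1+\alpha)/2}.$$

By (H2) and $t\le mM_g$, the total loss in the rounds satisfying (14) is at most

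$$M_g\,q_{\min}^{-1}\exp\big(-M_g^{(1-\alpha)/2}/(2m)\big)=O(1).$$

Since $\zeta\ge1$, the whole phase loses $O(\zeta)$. ∎

#### A.2.3 Choosing the overruns

*Proof of Theorem 2.* Necessity of (4) follows from (3). For sufficiency, assume $\delta_T\to0$, since otherwise any sequence works. Constants in this proof may depend on $\delta$.

Put $\delta'_l=\delta_{8^l}$ for $l\ge0$. The rounds $8^l\le t<8^{l+1}$ contribute at most $7\delta'_l$ to the sum in (4). Hence some $\gamma_0\in(0,1]$, independent of $\alpha$ and $q$, satisfies

$$\sum_{l<g}\delta'_l\ge\gamma_0g^\theta\qquad(g\ge1).$$

Apply this at $g'=\lceil(2g/\gamma_0)^{1/\theta}\rceil$. Monotonicity gives $2g\le g+g'\delta'_g$, so

$$\delta'_g=\Omega(g^{-1/k}),\qquad\delta_T=\Omega((\log T)^{-1/k}). \tag{15}$$

Let $K_1=(K_0+1)/\gamma_0$, and choose

$$y=0,\qquad\phi(g)=K_1\sum_{l<g+\ell}\delta'_l,\qquad\epsilon_g=K_1\ell\,\delta'_g .$$

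These choices do not depend on $\alpha$ or $q$. They satisfy $\phi(g)-\phi(g-\ell)\le\epsilon_g$, $\phi(g)\ge(K_0+1)g^\theta$, and $\phi(g)=o(g)$. Also $\epsilon_g\to0$, and (15) gives $\log_2(1/\epsilon_g)=O(\log g)$. Thus (13) holds with $\epsilon=\epsilon_g$ for all large $g$.

Fix a large horizon $T$. Since $M_g=2^{g+o(g)}$, Lemma 9 shows that the phases with $8^g<T$ end by round $T^{1/3+o(1)}$. Every later phase has $\epsilon_g=O(\delta_T)$. By the same lemma, those that start by round $T$ lose $O(\delta_TT)$ in total. Using (15),

$$1-F_T=O(T^{-1/2}+\delta_T)=O(\delta_T).$$

The sequence $\delta_T=(1+\log T)^{-1/(k+1)}$ satisfies (4). This gives the stated rate and $V=1$. ∎

### A.3 Proof of Theorem 3: Finite Values

*Proof.* Suppose (13) holds with one value of $\epsilon$ for all $\ell<g\le g^*$, where $g^*>\ell$ may be infinite. By Lemma 9, every round $T$ in the first $g^*$ phases satisfies

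$$\sum_{t\le T}\xi_t\le mM_{\ell+1}+O(\epsilon T). \tag{16}$$

*Part (a).* Choose

$$y=\lfloor\tfrac12\log_2C\rfloor,\qquad\phi\equiv\phi_0=\frac{(1-\alpha)y}4,\qquad\epsilon=2^{-\phi_0/2}.$$

Then (13) holds for $\ell<g\le g^*$, where

$$g^*=\big\lfloor(\phi_0/(2K_0))^{1/\theta}\big\rfloor=\Theta\big((\log C)^{1+1/k}\big).$$

The first $g^*$ phases cover at least $2^{g^*}$ rounds. For large $C$, we have $mM_{\ell+1}=O(C^{5/8})\le C$. By (16), every $H\le2^{g^*}$ satisfies

$$1-\Lambda_H(C)=O(\epsilon)=O(C^{-(1-\alpha)/16}).$$

*Upper bound in (b).* For $0<\epsilon\le(1-\alpha)/4$, choose

$$\phi_0=K_0^{k+1}(\ell/\epsilon)^k+\log_2\frac1\epsilon,\qquad\phi(g)=\phi_0+\frac{\epsilon g}\ell,\qquad y=\Big\lceil\frac{4\phi_0}{1-\alpha}\Big\rceil .$$

If $g\ge(K_0\ell/\epsilon)^{k+1}$, then $K_0g^\theta\le\epsilon g/\ell$. Otherwise $K_0g^\theta\le K_0^{k+1}(\ell/\epsilon)^k$. This proves the lower bound on $\phi(g)$ in (13), and the other two conditions follow directly from the choices. By (16), one infinite sequence satisfies

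$$\sum_{t\le T}\xi_t\le\exp(O(\epsilon^{-k}))+O(\epsilon T)\qquad(T\ge1). \tag{17}$$

Take $\epsilon$ to be a sufficiently large constant times $(\log C)^{-1/k}$. The first term is then at most $C$, which proves the upper bound for every $H$.

*Lower bound in (b).* Put $\varepsilon=1-\Lambda_H(C)$. An optimal plan has $1-F_t\le\varepsilon+\min\{1,C/t\}$ for $t\le H$. By (3), every $T\le H$ satisfies

$$\gamma(\log T)^\theta\le\varepsilon(1+\log T)+\log C+2 .$$

Take $T=\lfloor\exp(K(\log C)^{1/\theta})\rfloor\le H$, with $K$ large enough that the left side is at least $2(\log C+2)$. Then

$$\varepsilon\ge\frac{\log C}{1+\log T}=\Omega((\log C)^{-1/k}).\qquad∎$$

### A.4 Proof of Corollary 4: Three Time Scales

*Proof.* For statement 1, apply Theorem 3(a) with $H=T$ and $C=\lceil\sqrt T\rceil$. Its condition holds for large $T$, and an optimal plan has $F_T\ge\Lambda_T(C)-C/T$.

For statement 2, the budget estimate follows from Theorem 3(b) and the monotonicity of $\Lambda_H(C)$ in both arguments. If $T_\pi(\varepsilon)\le C$, then $\pi$ shows that $\Lambda_H(C)\ge1-\varepsilon$ for every $H$. This gives the lower bound on $T_\pi(\varepsilon)$. The upper bound follows from (17), with $\epsilon$ a small constant times $\varepsilon$.

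For statement 3, Theorem 2 gives the upper bound. By Theorem 1, there is $\gamma'>0$ such that every strategy has infinitely many horizons $T$ with

$$1-F_T>\varepsilon_T:=\gamma'(\log T)^{-1/(k+1)}.$$

At each of them, $T_\pi(\varepsilon_T)>T=\exp\big((\gamma'/\varepsilon_T)^{k+1}\big)$. ∎
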